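# On the sharp finiteness principle for convex vector functions and monotone operators in four or more variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C\subseteq K$ be closed, convex, pointed cones with nonempty interior in $\mathbb R^m$, and let $n\ge4$. We determine when finite data on $\mathbb R^n$, every $k$ points of which fit a $C$-convex function, must fit a $K$-convex function. Some $k$ has this property if and only if the identity of $\mathbb R^m$ is a finite sum of maps $\xi(\cdot)c$ with $\xi\in C^*$ and $c\in K$, and then $k=n+2$ suffices. The same condition governs the convex extension of functions that equal their biconjugates on a nonconvex set, and the vector forms of the Rockafellar and Debrunner-Flor theorems for finite sets. In particular, the cone over the unit ball of any $d$-dimensional normed space has to be widened by exactly the factor $d$.

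**MSC:** 26B25; 46A40; 47H05; 06A07; 90C29

**Keywords:** convex vector function; biconjugate map; monotone operator; finiteness principle; extension

## 1 Introduction

Conjugation is used both to recognize convex functions and to construct them. A real function that equals its biconjugate on an arbitrary set has a convex extension, namely the biconjugate itself. For finite data on $\mathbb R^n$, the existence of a convex extension can be tested on $n+2$ points at a time. Rockafellar's theorem on cyclic monotonicity and the Debrunner-Flor theorem are the corresponding results for operators (see [1–4]).

Much of convex analysis has been carried over to functions with values in a space ordered by a cone $C$ (see [5–9]). In particular, Tinh and Kim [9] proved that a vector function on a convex set is closed and convex exactly when it equals its biconjugate, and they characterized locally Lipschitz monotone operators by their derivatives. These are theorems of recognition. Construction is harder, because the biconjugate may be set-valued outside the original set. The Hahn-Banach theorem itself requires order completeness [10], so one expects to obtain convexity only for some larger cone $K$. We ask how large $K$ must be, and whether testing more points at a time allows a smaller one.

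Other extension problems suggest that the loss should be small when there are few variables. For $C^r(\mathbb R^n)$, the finiteness principle conjectured by Brudnyi and Shvartsman and proved by Fefferman [11] loses a factor depending only on $r$ and $n$, although this factor cannot in general be brought close to one [12]. Lipschitz maps from subsets of $\mathbb R^n$ to any Banach space extend with a loss depending only on $n$ [13].

We show that convex vector functions behave differently once $n\ge4$. There is an elementary way to extend them: write the function as a combination of scalar convex functions with coefficients in $K$, and extend each scalar function. Theorem 4.5 says that no method reaches a cone $K$ that this one does not reach, whatever fixed number of points is tested. The same is true for monotone operators. The resulting sharp constants appear to be new. The cases $n=2,3$ are not settled here.

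Section 2 collects notation and known facts. In Section 3 we show that every finite ordered set can be recovered, by averaging, from rectangles in the plane ordered by inclusion. Their four sides supply the four variables. Section 4 proves the main theorem, and Section 5 computes the constants.

## 2 Preliminaries

A cone in $\mathbb R^m$ is *proper* if it is closed, convex and pointed and has nonempty interior. Throughout, $C\subseteq K$ are proper cones and $\omega\in\operatorname{int}C$. We write $y\preceq_C z$ if $z-y\in C$, and $[y,z]_C$ for the corresponding order interval. The cone of linear functionals that are nonnegative on $C$ is $C^*$. Since $K$ is closed and pointed, there is a constant $\kappa$ with
$$\|y\|\le\kappa\|y+z\|,\qquad\forall y,z\in K.\tag{1}$$
Unit coordinate vectors are denoted by $e_i$.

**Definition 2.1**

(i) A map $f$ from a convex set $D\subseteq\mathbb R^n$ to $\mathbb R^m$ is *$C$-convex* if $\xi\circ f$ is convex for every $\xi\in C^*$. Its subdifferential is
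$$\partial_Cf(x):=\{A\in\mathcal L(\mathbb R^n,\mathbb R^m):A(y-x)\preceq_C f(y)-f(x),\ \forall y\in D\}.$$

(ii) A map $F:E\subseteq\mathbb R^n\to\mathcal L(\mathbb R^n,\mathbb R^m)$ is *$C$-monotone* if $(F(y)-F(x))(y-x)\in C$ for all $x,y\in E$. It is *cyclically $C$-monotone* if $\sum_{i=1}^lF(x_i)(x_{i+1}-x_i)\preceq_C0$ whenever $x_1,\dots,x_l\in E$ and $x_{l+1}=x_1$.

(iii) A map $G$ from a partially ordered set to $\mathbb R^m$ is *$C$-increasing* if $a\le b$ implies $G(a)\preceq_CG(b)$. Subsets of $\mathbb Z^r$ carry the coordinatewise order.

**Definition 2.2** [6] Let $\operatorname{Sup}$ denote the set of minimal upper bounds with respect to $C$. For a nonempty set $E\subseteq\mathbb R^n$ and $f:E\to\mathbb R^m$, put
$$f^*(A):=\operatorname{Sup}\{A(x)-f(x):x\in E\},\qquad f^{**}(x):=\operatorname{Sup}\bigcup_A\,[A(x)-f^*(A)].$$

Every upper bound of a nonempty set dominates a minimal one [9, Lemma 2.6]. Thus '$f=f^{**}$ on $E$' means that $f$ has affine minorants and that, at each $x\in E$, the least upper bound of their values is $f(x)$.

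**Definition 2.3** The pair $(C,K)$ is *scalarizable* if there are finitely many $\xi_j\in C^*$ and $c_j\in K$ such that
$$y=\sum_j\xi_j(y)\,c_j,\qquad\forall y\in\mathbb R^m.\tag{2}$$

In the terminology of [14], the identity is then entanglement breaking from $C$ to $K$.

**Lemma 2.4**

(i) [5, Theorem 4.12] *A function that is convex with respect to a proper cone has a nonempty subdifferential at each relative interior point of its domain.*

(ii) [9, Corollary 4.7] *A twice continuously differentiable function $f$ on an open convex set is $C$-convex if and only if $D^2f(x)(u,u)\in C$ for all $x$ and $u$.*

**Lemma 2.5** *Let $m=1$ and $C=\mathbb R_+$, and let $F$ be defined on a finite set $E\subset\mathbb R^n$.*

(i) [3] *If $F$ is monotone, then it has a monotone extension to $\mathbb R^n$.*

(ii) [2, Theorem 24.8] *If $F$ is cyclically monotone, then there is a convex $g:\mathbb R^n\to\mathbb R$ with $F(x)\in\partial g(x)$ for all $x\in E$.*

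In (i) one extends with values in $\operatorname{co}F(E)$. In (ii) one obtains a finite function by taking the maximum of the affine supports at the points of $E$.

We shall also smooth functions on a grid. Fix a smooth nondecreasing function $\vartheta$ equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$, and put $\zeta(s):=\vartheta(s+1)-\vartheta(s)$. For $\varphi:\mathbb Z^r\to\mathbb R^m$, define
$$\widehat\varphi(s):=\sum_{a\in\mathbb Z^r}\varphi(a)\prod_{i=1}^r\zeta(s_i-a_i).$$

**Lemma 2.6** *The function $\widehat\varphi$ is smooth, and $\widehat\varphi(s)=\varphi(a)$ if $\|s-a\|_\infty\le1/3$. Call a grid point near $s$ if its $\|\cdot\|_\infty$-distance from $s$ is less than $1$. Then $\widehat\varphi(s)$ is a convex combination of values at points near $s$, and $\partial_i\widehat\varphi(s)$ is a nonnegative combination of differences $\varphi(a+e_i)-\varphi(a)$ with both $a$ and $a+e_i$ near $s$.*

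*Proof* The integer translates of $\zeta$ form a partition of unity. Moreover, $\zeta=1$ on $[-1/3,1/3]$ and $\zeta=0$ outside $[-2/3,2/3]$. Summation by parts gives
$$\partial_i\widehat\varphi(s)=\sum_a\vartheta'(s_i-a_i)\prod_{j\ne i}\zeta(s_j-a_j)\,[\varphi(a+e_i)-\varphi(a)].\qquad\square$$

## 3 Representation of finite orders by rectangles

By a rectangle we mean a compact axis-parallel rectangle in $\mathbb R^2$ with nonempty interior. The proof below iterates the digit-reversal configuration of points and rectangles that is familiar from range searching and from lower bounds for $\varepsilon$-nets [15, 16]. The iteration is in the spirit of the amalgamation method of Nešetřil and Rödl [17].

**Theorem 3.1** *Let $\Pi$ be a finite partially ordered set, and let $\theta>0$. There are a finite set $\mathcal B$ of rectangles, ordered by inclusion, a labelling $\pi:\mathcal B\to\Pi$, and probability measures $\mu_a$ on $\pi^{-1}(a)$, $a\in\Pi$, with the following properties.*

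(R1) *If $B\subsetneq B'$, then $\pi(B)<\pi(B')$.*

(R2) *Every nonempty subset of $\mathcal B$ that has an upper bound in $\mathcal B$ has a least one.*

(R3) *For $a<b$ there is a map $\sigma:\pi^{-1}(b)\to\pi^{-1}(a)$ such that $\sigma(B)\subset B$ for every $B$ and $\|\sigma_*\mu_b-\mu_a\|_1\le\theta$.*

*Proof* We use induction on $|\Pi|$, the empty case being trivial, and we carry along one more property.

(R4) Each $B\in\mathcal B$ has an interior point that belongs only to those members of $\mathcal B$ which contain $B$.

Such points form an open set $U_B$.

Let $a$ be minimal in $\Pi$. Take $\mathcal B,\pi,\mu_b$ for $\Pi\setminus\{a\}$, scaled so that all rectangles lie in $(0,1)^2$. Let $q$ be the number of elements $b>a$. If $q=0$, it suffices to add a disjoint rectangle with label $a$. Assume that $q\ge1$.

For each $B$ with $\pi(B)>a$, choose $z_B\in U_B$ so that no two chosen points have the same abscissa or the same ordinate. Let $X$ be the set of these points, and fix an integer $d\ge q/\theta^2$. A *line of direction $j$* is specified by an index $j\in\{1,\dots,d\}$ and letters $w_i\in X$ for $i\ne j$. It contains the words in $X^d$ that have these letters.

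Write $w_i=(\alpha_i,\beta_i)$. For a word $w$ and a line $\ell$ of direction $j$, put
$$p(w):=\Big(\sum_{i=1}^d\varepsilon^{i-1}\alpha_i,\ \sum_{i=1}^d\varepsilon^{d-i}\beta_i\Big),$$
$$T_\ell(\alpha,\beta):=\Big(\sum_{i<j}\varepsilon^{i-1}\alpha_i+\varepsilon^{j-1}\alpha,\ \sum_{i>j}\varepsilon^{d-i}\beta_i+\varepsilon^{d-j}\beta\Big),$$
and let $R_\ell:=T_\ell([0,1]^2)$. For sufficiently small $\varepsilon>0$, the points $p(w)$ are distinct and the following statements hold.

(a) *Distinct lines of the same direction $j$ have disjoint rectangles $R_\ell$.* If the lines differ at an index less than $j$, let $i$ be the first such index. The horizontal positions of the rectangles differ by an amount of order $\varepsilon^{i-1}$, whereas their width is $\varepsilon^{j-1}$. Otherwise use the last index at which the lines differ, and the vertical positions.

(b) *The point $p(w)$ belongs to $T_\ell B$ if and only if $w\in\ell$ and $B\supseteq B_0$, where $j$ is the direction of $\ell$ and $w_j=z_{B_0}$. In this case it is an interior point.* If $w\in\ell$, then $T_\ell^{-1}p(w)=w_j+O(\varepsilon)\in U_{B_0}$. In particular $p(w)\in R_\ell$, so (a) excludes all other lines of that direction.

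(c) *A subset of $T_\ell U_B$ of positive area lies outside all $R_{\ell'}$ with $\ell'\ne\ell$.* Indeed, $T_\ell$ multiplies areas by $\varepsilon^{d-1}$. For lines of different directions, $R_\ell\cap R_{\ell'}$ has area at most $\varepsilon^d$, and the number of lines does not depend on $\varepsilon$.

Choose disjoint squares $Q_w$ centered at the points $p(w)$. Make them so small that each lies in the interior of the rectangles $T_\ell B$ containing its center and misses the others, and that together they cover none of the sets in (c). The new family consists of all $T_\ell B$, labelled by $\pi(B)$, and all $Q_w$, labelled by $a$.

By (c), the only strict inclusions are those within one copy $T_\ell\mathcal B$ and the inclusions $Q_w\subset T_\ell B$ described by (b). Hence (R1) and (R4) hold.

To check (R2), take a subfamily with at least two members and an upper bound. Every upper bound has the form $T_\ell B$, and the subfamily determines $\ell$: it contains either a member of $T_\ell\mathcal B$ or two squares whose words lie on $\ell$. Replace each of its squares $Q_w$ by the rectangle $T_\ell B_0$ from (b). This does not change the set of upper bounds, so (R2) for $\mathcal B$ applies.

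It remains to define the measures. Identifying $B$ with $z_B$, regard $\nu:=q^{-1}\sum_{b>a}\mu_b$ as a probability measure on $X$. Give the squares $Q_w$ the product measure $\nu^d$. Choose a random line $\ell$ by taking its direction uniformly and its fixed letters independently with law $\nu$. For $b\ne a$, the new measure is the law of $T_\ell B$, where $B$ has law $\mu_b$ and is independent of $\ell$.

For pairs in $\Pi\setminus\{a\}$, the map $T_\ell B\mapsto T_\ell\sigma(B)$ satisfies (R3) with the same error as before. For $b>a$, send $T_\ell B$ to $Q_w$, where $w$ is obtained by putting $z_B$ in the free position of $\ell$. The image measure has density
$$\frac qd\,\#\{j:w_j\text{ has label }b\}$$
with respect to $\nu^d$. This density has mean $1$ and variance $(q-1)/d\le\theta^2$, which proves (R3). $\square$

**Remark 3.2** Assign to $[l_1,r_1]\times[l_2,r_2]$ the numbers $-l_1,r_1,-l_2,r_2$. Rank the members of $\mathcal B$ by each of these numbers, breaking ties by a fixed linear order that extends inclusion. With $N=|\mathcal B|+1$, the four ranks identify the ordered set $\mathcal B$ with a subset of $\{1,\dots,N-1\}^4$ whose distinct points differ in every coordinate.

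## 4 Finiteness principle and extension theorems

We begin with a very weak extension property, in which both values and derivatives are tested but only one of them has to be extended.

**Definition 4.1** Let $E\subset\mathbb R^4$ be finite. Data $f:E\to\mathbb R^m$, $F:E\to\mathcal L(\mathbb R^4,\mathbb R^m)$ are *$k$-consistent* if, on every set of at most $k$ points of $E$, they are the values and derivatives of an infinitely differentiable $C$-convex function on $\mathbb R^4$. The pair $(C,K)$ has *property $(P_k)$* if, for all $k$-consistent data, $f$ has a $K$-convex extension to $\operatorname{co}E$ or $F$ has a $K$-monotone extension to $\operatorname{co}E$.

The first lemma passes from convex functions to increasing maps.

**Lemma 4.2** *Assume $(P_k)$. Let $I=\{1,\dots,N-1\}^4$, and let $S\subseteq P\subseteq I$, where distinct points of $P$ differ in every coordinate. Let $g:S\to\mathbb R^m$ and $L>0$. Suppose that, for each $J\subseteq S$ with $|J|\le k$, some $C$-increasing map $\varphi_J:I\to[-L\omega,L\omega]_C$ agrees with $g$ on $J$. Then $g$ has a $K$-increasing extension $G:P\to[-L\omega,L\omega]_K$.*

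*Proof* Call $a\in\mathbb Z^4$ low if some $a_i\le0$, and high if some $a_i\ge N$. Extend each $\varphi_J$ to $\mathbb Z^4$ by the value $-L\omega$ at points that are only low, $L\omega$ at points that are only high, and $0$ at points that are both. Points of the last kind are incomparable with those of $I$, and the extension is $C$-increasing. On $V:=\{0,N\}^4$ it does not depend on $J$, and we denote its values there by $g$ as well.

Since the second derivatives of $\widehat\varphi_J$ are bounded, we can fix $\beta>0$ such that
$$\beta\|u\|^2\omega+D^2\widehat\varphi_J(s)(u,u)\in C,\qquad\forall J,s,u.\tag{3}$$

*Step 1. Local interpolants.* Let $T>1$ be a parameter, and put $\lambda=\log T$. On the open positive orthant $O$, with coordinates $(x_1,x_2,x_3,t)$, define
$$s_i:=\frac{\log(t/x_i)}{\lambda}\quad(i=1,2,3),\qquad s_4:=\frac{\log t}{(N+1)\lambda}.$$
Let $p_a$ be the point at which $s=a$. Its coordinates are $t=T^{(N+1)a_4}$ and $x_i=tT^{-a_i}$. Put
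$$\Phi_J(s):=\widehat\varphi_J(s)+\frac\beta\lambda\Big(\sum_{i=1}^4s_i\Big)\omega,\qquad f_J:=t\,\Phi_J(s).$$
Differentiation along a straight line gives $(ts_i)''=\lambda_it(s_i')^2$, where $\lambda_1=\lambda_2=\lambda_3=\lambda$ and $\lambda_4=(N+1)\lambda$. Therefore
$$f_J''=t\Big[\sum_{i=1}^4\lambda_i(s_i')^2\,\partial_i\Phi_J(s)+D^2\widehat\varphi_J(s)(s',s')\Big].$$
This vector belongs to $C$ by Lemma 2.6 and (3). By Lemma 2.4(ii), $f_J$ is $C$-convex on $O$.

We now make these functions global. For large $M$, the strongly convex function
$$Q(z):=\sum_{i=1}^4\exp(-Mz_i)+\|z\|^2/M-1$$
is negative at all $p_a$ with $a\in P\cup V$, and $\{Q\le0\}$ is a compact subset of $O$. Take a smooth $\chi$ with compact support in $O$ that equals $1$ near $\{Q\le0\}$. Take a smooth convex $\psi$ with $\psi=0$ on $(-\infty,0]$ and $\psi'>0$ on $(0,\infty)$. The Hessian of $\psi\circ Q$ is positive definite on $\{Q>0\}$. Hence, for one sufficiently large $\Lambda$, all the functions
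$$\widetilde f_J:=\chi f_J+\Lambda(\psi\circ Q)\,\omega$$
are smooth and $C$-convex on $\mathbb R^4$.

These functions coincide with one another outside the support of $\chi$. Moreover, if $a\in J\cup V$, then near $p_a$ we have
$$\widetilde f_J=t\Big(g(a)+\frac\beta\lambda\Big(\sum_is_i\Big)\omega\Big),\tag{4}$$
and the right side does not depend on $J$.

*Step 2. The data.* Let $E$ consist of the points $p_a$ and $p_a\pm\delta e_i$ for $a\in S\cup V$ and $1\le i\le4$, together with the vertices of a simplex that contains the support of $\chi$ in its interior. Here $\delta>0$ is small, depending on $T$. Prescribe $f$ and $F$ by (4) near $p_a$, and by the common values and derivatives of the $\widetilde f_J$ at the vertices. Any $k$ points of $E$ involve at most $k$ elements of $S$, so the data are $k$-consistent.

We claim that there are linear maps $A_a$, $a\in P\cup V$, such that $p_a\mapsto A_a$ is $K$-monotone and
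$$\|A_ae_i-F(p_a)e_i\|\le1/T,\qquad\forall a\in S\cup V,\ 1\le i\le4.\tag{5}$$
This is clear if $F$ has a $K$-monotone extension. Otherwise $(P_k)$ gives a $K$-convex extension of $f$, and Lemma 2.4(i) provides a subgradient $A_a$ at each $p_a$. Any choice of subgradients is $K$-monotone. For $a\in S\cup V$,
$$\frac{f(p_a)-f(p_a-\delta e_i)}\delta\ \preceq_K\ A_ae_i\ \preceq_K\ \frac{f(p_a+\delta e_i)-f(p_a)}\delta.$$
Both bounds are determined by (4) and tend to $F(p_a)e_i$ as $\delta\to0$. By (1), we can choose $\delta$ in advance so that (5) holds.

*Step 3. The limit $T\to\infty$.* Put
$$U_a:=A_ae_4,\qquad W_{a,i}:=T^{-a_i}A_ae_i\quad(i=1,2,3).$$
By (4) and (5),
$$U_a\to g(a),\qquad W_{a,i}\to0,\qquad\forall a\in S\cup V.\tag{6}$$
If $a,b\in P\cup V$ and $a_4<b_4$, then each coordinate of $p_a$ is at most $1/T$ times the corresponding coordinate of $p_b$. Dividing $(A_b-A_a)(p_b-p_a)\in K$ by the last coordinate of $p_b$, we obtain
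$$\rho_4(U_b-U_a)+\sum_{i=1}^3\rho_i\big(W_{b,i}-T^{a_i-b_i}W_{a,i}\big)\in K,\qquad \rho_1,\dots,\rho_4\in[1-1/T,1].\tag{7}$$
Let $R$ be the largest norm of the vectors $U_a,W_{a,i}$, $a\in P\cup V$. If $a_i<b_i$ for all four indices, then (7) gives
$$U_b+\sum_iW_{b,i}-U_a\in K+O(R/T).\tag{8}$$
Next let $a\in P$ and $i\le3$. Apply (7) to the point $b\in V$ whose only zero coordinate is $b_i$, and divide by $T^{a_i}\ge T$. This gives
$$-W_{a,i}\in K+O(R/T).\tag{9}$$

For $a\in P$, consider the five vectors
$$-W_{a,1},\quad-W_{a,2},\quad-W_{a,3},\quad L\omega-U_a,\quad L\omega+U_a+\sum_iW_{a,i}.\tag{10}$$
Each is within $O(R/T)+o(1)$ of $K$. For the last two, this follows from (6) and (8) by comparing $a$ with $(N,N,N,N)$ and $(0,0,0,0)$. Their sum is $2L\omega$, so (1) yields $R=O(1+R/T)$. Thus $R$ stays bounded.

Pass to a sequence $T\to\infty$ along which all the vectors converge, and put $G(a):=\lim U_a$. By (6), $G$ extends $g$. By (8) and (9), it is $K$-increasing. Since the limits of the vectors (10) lie in $K$, its values belong to $[-L\omega,L\omega]_K$. $\square$

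Theorem 3.1 now removes the restriction to four coordinates.

**Lemma 4.3** *Assume $(P_k)$. Let $\Pi$ be a finite partially ordered set, and let $S\subseteq\Pi$. Suppose that $h:\Pi\to\mathbb R^m$ and $\tau:S\to\mathbb R$ satisfy*
$$h(a)\preceq_Ch(b)+\omega\quad(a\le b\text{ in }\Pi),\qquad\tau(a)+k\le\tau(b)\quad(a<b\text{ in }S).$$
*Then some $K$-increasing map $G:\Pi\to\mathbb R^m$ equals $h+\tau\omega$ on $S$.*

*Proof* We may assume $S\ne\emptyset$. Choose $L$ such that $h(a)+\rho\omega\in[-L\omega,L\omega]_C$ whenever $a\in\Pi$ and $|\rho|\le\max|\tau|+k$. Given $\theta>0$, take $\mathcal B$ from Theorem 3.1 and regard it as a subset of $I$ by Remark 3.2. Note that $L$ does not depend on $\theta$. Define $g:=(h+\tau\omega)\circ\pi$ on $\pi^{-1}(S)$.

Let $J\subseteq\pi^{-1}(S)$ with $|J|\le k$. For $x\in I$, put $J_x:=\{B\in J:B\le x\}$. Set $\varphi_J(x):=-L\omega$ if $J_x$ is empty, and $\varphi_J(x):=L\omega$ if $J_x$ has no upper bound in $\mathcal B$. In the remaining case $J_x$ has a supremum in $\mathcal B$ by (R2), and we set
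$$\varphi_J(x):=h\big(\pi(\sup J_x)\big)+\max_{B\in J_x}\big[\tau(\pi(B))+|J_x|-|J_B|\big]\,\omega.\tag{11}$$
All values lie in $[-L\omega,L\omega]_C$.

To see that $\varphi_J$ is $C$-increasing, it suffices to consider $x\le y$ such that $J_x\subsetneq J_y$ and both values are given by (11). The maximum then increases by at least $1$, which compensates for the possible loss of $\omega$ in the first term.

If $x\in J$, then $\sup J_x=x$. By (R1) and the assumption on $\tau$, the maximum in (11) is attained at $B=x$. Hence $\varphi_J=g$ on $J$.

Lemma 4.2 gives a $K$-increasing extension $G_\theta:\mathcal B\to[-L\omega,L\omega]_K$ of $g$. By (1), it is bounded independently of $\theta$. Put $\overline G_\theta(a):=\int G_\theta\,d\mu_a$. Then $\overline G_\theta=h+\tau\omega$ on $S$. For $a<b$, property (R3) yields
$$\overline G_\theta(b)-\overline G_\theta(a)=\int\big[G_\theta(B)-G_\theta(\sigma(B))\big]\,d\mu_b(B)+O(\theta)\in K+O(\theta).$$
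Any cluster point of $\overline G_\theta$ as $\theta\to0$ is the required map. $\square$

The next proof obtains a linear map by averaging derivatives, a device that goes back to the work of Lindenstrauss on nonlinear projections [18].

**Lemma 4.4** *If $(C,K)$ has property $(P_k)$ for some $k$, then it is scalarizable.*

*Proof* Suppose first that $C=\{y:\xi_i(y)\ge0,\ 1\le i\le r\}$ is polyhedral, and normalize the functionals by $\xi_i(\omega)=4$. The map $\iota=(\xi_1,\dots,\xi_r):\mathbb R^m\to\mathbb R^r$ is injective, and its range $Y$ contains $(1,\dots,1)$. We use the maximum norm on $\mathbb R^r$. For a large integer $H$, put
$$\Pi:=\{a\in\mathbb Z^r:\operatorname{dist}(a,Y)\le2,\ \|a\|\le3H^2\},$$
$$\Pi_0:=\{a\in\mathbb Z^r:\operatorname{dist}(a,Y)\le1,\ \|a\|\le2H^2\}.$$
For $a\in\Pi$, choose $h(a)$ with $\|a-\iota h(a)\|\le2$. If $a\le b$, then $\iota(h(b)-h(a)+\omega)\ge0$, that is, $h(a)\preceq_Ch(b)+\omega$.

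Let $S$ consist of the points of $\Pi$ whose coordinate sum is divisible by $H$, and put $\tau(a):=kH^{-1}\sum_ia_i$. Lemma 4.3 gives a $K$-increasing map $G:\Pi\to\mathbb R^m$ with
$$G=h+\tau\omega=h+O(H)\quad\text{on }S.$$
Here and below the implied constants do not depend on $H$.

Let $a\in\Pi_0$. Add the vectors $e_1,\dots,e_r,e_1,\dots$ in turn until the coordinate sum is divisible by $H$, and do the same with subtraction. This takes fewer than $H$ steps, and every partial sum is within distance $1$ of $\mathbb R(1,\dots,1)$. We obtain $a^-,a^+\in S$ with $a^-\le a\le a^+$ and $\|a^\pm-a\|\le H$. Since $G(a^\pm)=h(a)+O(H)$ and $G(a)\in[G(a^-),G(a^+)]_K$, inequality (1) gives
$$G(a)=h(a)+O(H),\qquad\forall a\in\Pi_0.$$

Extend $G$ by zero to $\mathbb Z^r$. If $\|\iota y\|\le H^2$, all grid points near $\iota y$ lie in $\Pi_0$. By Lemma 2.6,
$$\widehat G(\iota y)=y+O(H),\qquad\partial_i\widehat G(\iota y)\in K.\tag{12}$$
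These relations hold on a cube $[-\gamma H^2,\gamma H^2]^m$, with $\gamma>0$ independent of $H$. Let $c_i^H\in K$ be the mean of $\partial_i\widehat G(\iota y)$ over this cube. Integrating the derivative of $\widehat G\circ\iota$ along coordinate segments and using (12), we find
$$\sum_{i=1}^r\xi_i(v)\,c_i^H=v+O(\|v\|/H),\qquad\forall v\in\mathbb R^m.$$
Taking $v=\omega$ and using (1), we see that the $c_i^H$ are bounded. A cluster point as $H\to\infty$ gives (2).

For general $C$, take proper polyhedral cones $C_1\subseteq C_2\subseteq\cdots\subseteq C$ with dense union in $C$ and with $\omega\in\operatorname{int}C_1$. Each pair $(C_l,K)$ inherits $(P_k)$, so it admits a representation (2). By Carathéodory's theorem we may use $m^2$ terms, normalized by $\|c_j\|=1$. By (1), the numbers $\xi_j(\omega)$ are bounded independently of $l$. Since the $\xi_j$ are nonnegative on a fixed ball about $\omega$, they are bounded too. A subsequential limit gives (2) for $(C,K)$. $\square$

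**Theorem 4.5** (Sharp finiteness principle) *Let $C\subseteq K$ be proper cones in $\mathbb R^m$, and fix $n\ge4$. The following are equivalent.*

(i) *The pair $(C,K)$ is scalarizable.*

(ii) *For every nonempty $E\subseteq\mathbb R^n$, each $f:E\to\mathbb R^m$ with $f=f^{**}$ on $E$ (with respect to $C$) has a $K$-convex extension to $\operatorname{co}E$.*

(iii) *There is an integer $k$ such that a function on a finite set $E\subset\mathbb R^n$ has a $K$-convex extension to $\operatorname{co}E$ whenever each of its restrictions to at most $k$ points has a $C$-convex extension to $\mathbb R^n$.*

(iv) *Every $C$-monotone map on a finite subset of $\mathbb R^n$ has a $K$-monotone extension to $\mathbb R^n$.*

(v) *For every cyclically $C$-monotone map $F$ on a finite set $E\subset\mathbb R^n$, there is a $K$-convex $g:\mathbb R^n\to\mathbb R^m$ with $F(x)\in\partial_Kg(x)$ for all $x\in E$.*

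*If these statements hold, one may take $k=n+2$ in* (iii)*. If they fail, then for every $k$ there are $k$-consistent data $(f,F)$ on a finite set $E\subset\mathbb R^4$ such that $f$ has no $K$-convex extension and $F$ has no $K$-monotone extension to $\operatorname{co}E$.*

*Proof* (i) ⇒ (ii) Suppose that $x\in E$ is a convex combination $\sum_i\lambda_ix_i$ of points of $E$. The vector $\sum_i\lambda_if(x_i)$ dominates the value at $x$ of every affine minorant of $f$. Hence
$$f(x)\preceq_C\sum_i\lambda_if(x_i).\tag{13}$$
With $\xi_j,c_j$ as in (2), define on $\operatorname{co}E$
$$g_j(x):=\inf\Big\{\sum_i\lambda_i\xi_j(f(x_i)):x=\sum_i\lambda_ix_i,\ x_i\in E,\ \lambda_i\ge0,\ \sum_i\lambda_i=1\Big\}.$$
This function is convex, and it is finite because $f$ has an affine minorant. By (13), it equals $\xi_j\circ f$ on $E$. Thus $\sum_jg_jc_j$ is a $K$-convex extension of $f$.

For any function on a finite set $E$, the infimum defining $g_j$ is attained with at most $n+1$ nonzero weights. The construction then needs only those inequalities (13) which involve at most $n+2$ points. This proves the assertion about $k$.

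(ii) ⇒ (iii) Take $k=mn+2$, let $f$ satisfy the hypothesis in (iii), and fix $x\in E$. By Lemma 2.4(i), any $mn+1$ of the convex sets
$$\{A:A(y-x)\preceq_Cf(y)-f(x)\},\qquad y\in E,$$
have a common point. By Helly's theorem they all do. Thus an affine minorant touches $f$ at $x$. Hence $f=f^{**}$ on $E$, and (ii) applies.

(i) ⇒ (iv), (v) Apply Lemma 2.5 to each map $x\mapsto\xi_j\circ F(x)$, multiply the resulting extension or convex function by $c_j$, and add.

(iii), (iv) or (v) ⇒ (i) Data on $\mathbb R^4$ can be regarded as data on $\mathbb R^4\times\{0\}\subseteq\mathbb R^n$ by composing functions and linear maps with the projection onto $\mathbb R^4$. Thus (iii) implies $(P_k)$. Moreover, $2$-consistent data satisfy
$$F(x)(y-x)\preceq_Cf(y)-f(x),\qquad\forall x,y\in E,$$
so $F$ is cyclically $C$-monotone, and in particular $C$-monotone. Hence (iv) implies $(P_2)$. So does (v), since one can choose a subgradient of $g$ at every remaining point. In each case Lemma 4.4 gives (i).

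The last assertion is the contrapositive of Lemma 4.4. $\square$

When $m=1$ and $C=K=\mathbb R_+$, statements (ii)–(v) are the classical ones recalled in the Introduction.

**Remark 4.6** Some restriction on $n$ is necessary. For $n=1$, piecewise affine interpolation proves (iii) with $k=3$ and $K=C$ for every proper cone. For $n=2,3$, the proof still shows that (i) implies the other statements, but it does not give the converse.

## 5 Sharp constants

In this section $n\ge4$. Recall that a cone is *simplicial* if it is generated by a basis.

**Corollary 5.1** *For $K=C$, the statements of Theorem 4.5 hold if and only if $C$ is simplicial.*

*Proof* A basis generating $C$ and its dual basis give (2). Conversely, assume (2), and let $y$ generate an extreme ray of $C$. Every nonzero term $\xi_j(y)c_j$ lies on that ray. Consequently, the sum of the maps $\xi_j(\cdot)c_j$ for which $c_j$ lies on the ray fixes $y$ and annihilates all other extreme rays. The extreme rays are therefore linearly independent, and they generate $C$. $\square$

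**Corollary 5.2** *Let $Y$ be a real normed space of dimension $d\ge1$. For $t\ge1$, put*
$$C_t:=\{(s,y)\in\mathbb R\times Y:\|y\|\le ts\}.$$
*The statements of Theorem 4.5 hold for $(C_1,C_t)$ if and only if $t\ge d$.*

*Proof* In a representation (2), write $\xi_j=(p_j,y_j^*)$ and $c_j=(s_j,y_j)$. Then $\|y_j^*\|\le p_j$, $\|y_j\|\le ts_j$ and $\sum_jp_js_j=1$. Taking the trace on $Y$, we get
$$d=\sum_jy_j^*(y_j)\le t\sum_jp_js_j=t.$$
Conversely, an Auerbach basis $(y_i,y_i^*)$ of $Y$ gives
$$(s,y)=\sum_{i=1}^d\sum_\pm\frac{s\pm y_i^*(y)}{2d}\,(1,\pm d\,y_i),$$
which is (2) for $(C_1,C_d)$. $\square$

Thus, already on $\mathbb R^4$, the loss cannot be bounded independently of the range. This is in contrast with Lipschitz extension [13].

**Corollary 5.3** *Let $C$ be the cone of positive semidefinite real symmetric matrices of order $d\ge2$. For $t\ge0$, put*
$$K_t:=\{A:A+t(\operatorname{tr}A)I\in C\}.$$
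*The statements of Theorem 4.5 hold for $(C,K_t)$ if and only if $t\ge1/2$.*

*Proof* By the spectral theorem, (2) is equivalent to a finite representation
$$A+t(\operatorname{tr}A)I=\sum_j(u_j^TAu_j)\,v_jv_j^T,\qquad u_j,v_j\in\mathbb R^d.$$
Take first the trace of this linear map on the symmetric matrices, and then the trace of its value at $I$. We obtain
$$\frac{d(d+1)}2+td=\sum_j(u_j^Tv_j)^2\le\sum_j\|u_j\|^2\|v_j\|^2=d+td^2.$$
Hence $t\ge1/2$.

Conversely, let $u$ have independent coordinates taking the values $0,\sqrt3,-\sqrt3$ with probabilities $2/3,1/6,1/6$. Then
$$\tfrac12\,\mathbb E\big[(u^TAu)\,uu^T\big]=A+\tfrac12(\operatorname{tr}A)I.$$
So $(C,K_{1/2})$ is scalarizable, and $K_{1/2}\subseteq K_t$ for $t\ge1/2$. $\square$

**Example 5.4** Corollary 5.2 with the maximum norm on $\mathbb R^d$ is a statement about real functions. Say that a function $g$ *controls* $f_1,\dots,f_d$ if all the functions $g\pm f_i$ are convex.

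For every $k$ and every $t\in[1,d)$, there are values of $g,f_1,\dots,f_d$ on a finite set $E\subset\mathbb R^4$ with two properties. On any $k$ points, they agree with smooth functions on $\mathbb R^4$ such that $g$ controls $f_1,\dots,f_d$. Yet they have no extensions to $\operatorname{co}E$ for which $tg$ controls $f_1,\dots,f_d$. For $t=d$, such extensions exist as soon as the first property holds with $k=6$.

## References

1. Peters, HJM, Wakker, PP: Convex functions on non-convex domains. Econ. Lett. **22**, 251–255 (1986)
2. Rockafellar, RT: Convex Analysis. Princeton University Press, Princeton (1970)
3. Debrunner, H, Flor, P: Ein Erweiterungssatz für monotone Mengen. Arch. Math. **15**, 445–447 (1964)
4. Azagra, D, Mudarra, C: Global geometry and $C^1$ convex extensions of 1-jets. Anal. PDE **12**, 1065–1099 (2019)
5. Luc, DT, Tan, NX, Tinh, PN: Convex vector functions and their subdifferential. Acta Math. Vietnam. **23**, 107–127 (1998)
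6. Tan, NX, Tinh, PN: On conjugate maps and directional derivatives of convex vector functions. Acta Math. Vietnam. **25**, 315–345 (2000)
7. Gissler, A, Hoheisel, T: A note on the K-epigraph. arXiv:2107.00117
8. Dolgopolik, MV: Subdifferentials of convex matrix-valued functions. arXiv:2307.15856
9. Tinh, PN, Kim, DS: On generalized Fenchel-Moreau theorem and second-order characterization for convex vector functions. Fixed Point Theory Appl. **2013**, 328 (2013)
10. Nehse, R: The Hahn-Banach property and equivalent conditions. Comment. Math. Univ. Carol. **19**, 165–177 (1978)
11. Fefferman, C: A sharp form of Whitney's extension theorem. Ann. Math. **161**, 509–577 (2005)
12. Fefferman, C, Klartag, B: An example related to Whitney extension with almost minimal $C^m$ norm. Rev. Mat. Iberoam. **25**, 423–446 (2009)
13. Johnson, WB, Lindenstrauss, J, Schechtman, G: Extensions of Lipschitz maps into Banach spaces. Isr. J. Math. **54**, 129–138 (1986)
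14. Aubrun, G, Müller-Hermes, A: Annihilating entanglement between cones. Commun. Math. Phys. **400**, 931–976 (2023)
15. Chazelle, B: Lower bounds for orthogonal range searching: I. The reporting case. J. ACM **37**, 200–212 (1990)
16. Pach, J, Tardos, G: Tight lower bounds for the size of epsilon-nets. J. Am. Math. Soc. **26**, 645–658 (2013)
17. Nešetřil, J, Rödl, V: A short proof of the existence of highly chromatic hypergraphs without short cycles. J. Comb. Theory, Ser. B **27**, 225–227 (1979)
18. Lindenstrauss, J: On nonlinear projections in Banach spaces. Mich. Math. J. **11**, 263–287 (1964)
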